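# Three Unfolding Ranks Certify a Tensor Ring

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex methods for tensor ring (TR) recovery penalize the balanced unfoldings of a tensor, although low rank of these unfoldings does not imply a ring of matching TR-rank. We show that one more unfolding supplies the missing information. For two crossing unfoldings, the rank of the unfolding along their symmetric difference is known to be at most the product of their ranks. We prove that equality holds exactly for tensor rings whose four corresponding arcs are injective, where real tensors may require quaternion cores. This determines all equality cases of the Cadney–Huber–Linden–Winter rank inequality. A single equality of this kind yields a TR-rank that matches every balanced unfolding, and the certificate is stable under small errors. Finally, unfolding ranks characterize the injective tensor networks on a graph if and only if the graph has no triangle.

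**Index Terms**—Tensor ring, balanced unfolding, rank inequality, partial transpose, central simple algebra

## I. INTRODUCTION

Low-rank tensor recovery usually replaces a tensor format by the ranks of some unfoldings. For the tensor train and other tree formats nothing is lost, since these ranks define the format [1], [2]. The tensor ring (TR) [3] is different. Its tensors need not form a closed set [4], and in general its ranks cannot be computed from unfoldings [5].

Huang, Liu and Zhu [6] recover a corrupted tensor ring by penalizing its balanced unfoldings, which cut the ring into two halves. For order $d=2h$ their model rests on the bound $\operatorname{rank}X_{H_i}\le r_ir_{i+h}$, where $H_i$ is the half ring starting at mode $i$. This implication goes in one direction only. The diagonal tensor of size $r^2$ has the same rank along every arc as an injective ring of TR-rank $[r,\dots,r]$, but it is not such a ring. We therefore ask: *can unfolding ranks prove that an arbitrary tensor, such as the output of a recovery program, is a tensor ring of the rank that its balanced unfoldings suggest?*

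Balanced unfoldings cross one another, and this leads to the answer. For a 4-order tensor, [7] conjectures and [8] proves
$$\operatorname{rank}X_{\{1,3\}}\le \operatorname{rank}X_{\{1,2\}}\cdot\operatorname{rank}X_{\{2,3\}}. \tag{1}$$
A second proof, through entropy, appears in [9]. The equality case is raised in [8]. The closest work to ours is [10], which describes it when a mode has size one, when two adjacent modes have size two, or when one of the two unfoldings on the right has full row rank. It also gives partial results when one of them has rank two. To our knowledge the general case has remained open.

Related structure theorems start from other hypotheses. Equality in von Neumann entropy inequalities is treated in [11], [12], and a product formula for two ranks appears for matrix product unitaries in [13]. These results use an inner product. The uniqueness theorem of [14] assumes that a network representation exists. A randomized test for equivalence to the trace of a matrix product is given in [15], but it is not a criterion in terms of unfolding ranks.

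This paper makes three contributions.

1) We determine all real and complex tensors that attain equality in (1). They are the rings with four injective cores.

2) For any even order, equality for one pair of balanced unfoldings gives a TR decomposition whose ranks match all balanced unfoldings. Approximate equality gives an approximate ring, with a linear error bound.

3) We find exactly the graphs whose injective tensor networks are characterized by unfolding ranks.

Section II fixes notation and Section III states the results. Section IV turns them into a test, Section V gives examples, and Section VI concludes. The theorems are proved in the appendices.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations about rings and unfoldings

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$ and let $\mathcal X\in\mathbb F^{n_1\times\cdots\times n_d}$. For a set $S$ of modes, $X_S$ is the unfolding whose rows are indexed by the modes in $S$, and $\rho(S)=\operatorname{rank}X_S$. Modes are numbered cyclically. Bond $i$ lies between modes $i-1$ and $i$, and the arc $[i,j)$ consists of modes $i,\dots,j-1$. If $d=2h$, the balanced unfoldings are those along $H_i=[i,i+h)$. We write $\sigma_k(M)$ for the $k$-th largest singular value of $M$, and $\varepsilon_k(M)$ for its Frobenius distance to the matrices of rank at most $k$.

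A TR decomposition over $\mathbb K$ with TR-rank $[r_1,\dots,r_d]$ is
$$x_{j_1\cdots j_d}=\tau\big(G^{(1)}_{j_1}\cdots G^{(d)}_{j_d}\big),\qquad G^{(i)}_j\in\mathbb K^{r_i\times r_{i+1}}.$$
Two choices of $\mathbb K$ are *admissible*:

- the ordinary one, $\mathbb K=\mathbb F$ with $\tau=\operatorname{tr}$;
- for $\mathbb F=\mathbb R$ only, the quaternions $\mathbb K=\mathbb H$ with $\tau=\operatorname{Re}\operatorname{tr}$.

Put $\kappa=\dim_{\mathbb F}\mathbb K\in\{1,4\}$. The arc $[i,j)$ is *injective* if the products of slices of its cores span $\mathbb K^{r_i\times r_j}$ over $\mathbb F$. A core is injective if its one-mode arc is.

### B. Preliminaries

We use three elementary facts.

**(P1)** The trace $\tau$ is cyclic. It is also invariant under transposition (conjugate transposition for $\mathbb H$), which is $\mathbb F$-linear and reverses products.

**(P2)** For even $d$, the form $\tau(M_1\cdots M_d)$ is a nondegenerate pairing of $\bigotimes_{i\text{ odd}}\mathbb K^{r_i\times r_{i+1}}$ with $\bigotimes_{i\text{ even}}\mathbb K^{r_i\times r_{i+1}}$, where tensor products are over $\mathbb F$. For $\mathbb K=\mathbb F$ its matrix in the bases of matrix units is a permutation matrix. The quaternion case follows by complexification, since $\mathbb H\otimes_{\mathbb R}\mathbb C\cong\mathbb C^{2\times2}$.

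**(P3)** Suppose the block row $[N_1\ N_2\ \cdots]$, with $N_x\in\mathbb K^{a\times b}$, has a right inverse, and the matrices $Q_y$ span $\mathbb K^{b\times c}$ over $\mathbb F$. Then the products $N_xQ_y$ span $\mathbb K^{a\times c}$. Indeed, $\sum_xN_xY_x=I$ gives $Z=\sum_xN_x(Y_xZ)$. The same holds for multiplication on the right by the blocks of a left invertible block column.

By (P3), a union of adjacent injective arcs is injective. By (P2) with two factors,
$$\rho([i,j))\le\kappa r_ir_j, \tag{2}$$
with equality if and only if $[i,j)$ and $[j,i)$ are both injective.

## III. RANK CONDITIONS FOR TENSOR RINGS

**Theorem 1** (Equality case). *A nonzero 4-order tensor over $\mathbb F$ attains equality in (1) if and only if it has a TR decomposition over an admissible $\mathbb K$ with four injective cores.*

Nothing is assumed about the mode sizes or about genericity. Over $\mathbb C$, the only extremal tensors are the forms $\operatorname{tr}(M_1M_2M_3M_4)$ on four rectangular matrices, up to injective linear maps in each mode.

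For $d\ge4$, choose distinct bonds $b_1,b_2,b_3,b_4$ in cyclic order and put $I_t=[b_t,b_{t+1})$, with $t$ taken modulo 4. We call
$$\rho(I_1\cup I_3)=\rho(I_1\cup I_2)\,\rho(I_2\cup I_3) \tag{3}$$
the *crossing condition*. The choice of bonds is *balanced* if $d=2h$, $b_3=b_1+h$ and $b_4=b_2+h$. The right side of (3) is then $\rho(H_{b_1})\rho(H_{b_2})$.

**Theorem 2** (Ring certificate). *Let $\mathcal X\ne0$ have order $d\ge4$.*

*(a) Condition (3) holds if and only if $\mathcal X$ has a TR decomposition over an admissible $\mathbb K$ in which $I_1,\dots,I_4$ are injective. The decomposition can then be chosen so that*
$$\rho([i,j))=\kappa r_ir_j\quad\text{for all }t,\ \ i\in[b_t,b_{t+1}],\ \ j\in[b_{t+2},b_{t+3}]. \tag{4}$$
*For a balanced choice this includes $\rho(H_i)=\kappa r_ir_{i+h}$ for every $i$.*

*(b) If $d=2h$, then*
$$\rho(\{1,3,\dots,d-1\})\le\prod_{i=1}^h\rho(H_i),$$
*with equality if and only if $\mathcal X$ has a TR decomposition over an admissible $\mathbb K$ in which every core is injective.*

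In the balanced case, (2) shows that the decomposition in (a) minimizes all the products $r_ir_{i+h}$ simultaneously among decompositions over $\mathbb K$. Only the four arcs must be injective, so (a) covers the small mode sizes produced by the visual data tensorization used in [6].

The output of an iterative solver has only approximately low rank. The next result covers that situation.

**Theorem 3** (Stability). *Let $\mathbb F=\mathbb C$. Fix the mode sizes, a balanced choice of bonds, positive integers $R_i=R_{i+h}$ and $\eta>0$. Put $\delta(\mathcal X)=\sum_{i=1}^h\varepsilon_{R_i}(X_{H_i})$. There are $\delta_0,C>0$, depending only on these data, with the following property. If $\|\mathcal X\|_F\le1$, $\delta(\mathcal X)\le\delta_0$, and*
$$\sigma_{R_i}(X_{H_i})\ge\eta\ \text{ for all }i,\qquad \sigma_{R_{b_1}R_{b_2}}(X_{I_1\cup I_3})\ge\eta,$$
*then $\mathcal X$ is within distance $C\delta(\mathcal X)$ of a tensor ring with $r_ir_{i+h}=R_i$ for all $i$.*

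The proof also shows that, near a complex ring given by the balanced case of Theorem 2(a), the constraints $\rho(H_i)\le r_ir_{i+h}$ define exactly the tensors of TR-rank $[r_1,\dots,r_d]$. Locally, therefore, the rank constraints relaxed in [6] lose nothing.

Now let $G=(V,E)$ be a simple graph with integer weights $r_e\ge2$. Place $\omega_e=\sum_{u=1}^{r_e}\mathbf e_u\otimes\mathbf e_u$ on each edge, and group the factors of $\mathcal T_G=\bigotimes_e\omega_e$ by vertex. An *injective network on $G$* is the image of $\mathcal T_G$ under injective linear maps at the vertices. It satisfies
$$\rho(S)=\prod_{e\text{ joins }S\text{ to }V\setminus S}r_e\qquad(S\subseteq V). \tag{5}$$

**Theorem 4** (General networks). *Every complex tensor satisfying (5) is an injective network on $G$ if and only if $G$ has no triangle. In that case it suffices to check (5) for at most $|V|+3|E|$ explicit sets.*

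This includes projected entangled pair states on the square and hexagonal lattices.

## IV. TENSOR RING CERTIFICATION METHOD

### A. Algorithm

Take $\mathbb F=\mathbb C$. Algorithm 1 needs no promise about its input, and its correctness follows from Theorem 2(a) and (4).

**Algorithm 1** Tensor Ring Certification

**Input:** A nonzero tensor $\mathcal X$ and bonds $b_1,\dots,b_4$.
**Output:** A certified TR-rank, or rejection.

1. If (3) fails, return "no decomposition has these four arcs injective".
2. For each $t$, set $r_{b_t}=\sqrt{\rho(I_{t-1})\rho(I_t)/\rho(I_{t-1}\cup I_t)}$.
3. For each bond $i$ interior to $I_t$, set $r_i=\rho([i,b_{t+2}))/r_{b_{t+2}}$.
4. Return $[r_1,\dots,r_d]$.

### B. Algorithmic complexity

The decision uses three matrix ranks, and the whole algorithm uses $d+3$. For a tensor with $N$ entries, Gaussian elimination computes them in $O(dN^{3/2})$ arithmetic operations.

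### C. Range of the certificate

A generic ring with TR-rank $[r,\dots,r]$, $r\ge2$, and mode size $n\ge2$ is accepted if $n\ge r^2$, or if each arc has at least $2m$ modes, where $m=\lceil\log_nr\rceil$. Injectivity is the nonvanishing of some minor, so one example suffices. The case $n\ge r^2$ is clear.

For the other case, index the basis of $\mathbb C^r$ from $0$ and put $\mathbf e_v=0$ for $v\ge r$. Let $S_j=\sum_u\mathbf e_{nu+j}\mathbf e_u^T$ for $0\le j<n$. Use the slices $S_j$ in the first $m-1$ cores and $S_j\mathbf e_0\mathbf e_0^T$ in the $m$-th. Follow these by their transposes in reverse order, and then by identity slices. By base-$n$ expansion, the products include every $\mathbf e_v\mathbf e_{v'}^T$.

## V. EXAMPLES

### A. Arcs alone do not suffice

Let $d\ge4$ be even and $r\ge2$. Every nontrivial unfolding of $\sum_{u=1}^{r^2}\mathbf e_u^{\otimes d}$ has rank $r^2$. In a decomposition of TR-rank $[r,\dots,r]$, all cores would be injective by (2). The odd–even unfolding would then have rank $r^d$ by (P2), a contradiction.

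### B. Quaternion cores are necessary

Let $x_{abcw}=\operatorname{Re}(q_aq_bq_cq_w)$, where $q_1,\dots,q_4$ is a real basis of $\mathbb H$. The ranks in (1) are $16$, $4$ and $4$.

Every real ring of this size with TR-rank $[2,2,2,2]$ is annihilated by some pair of unit vectors in modes 1 and 2. This is because either one of those cores has a kernel, or both represent all real $2\times2$ matrices, which include zero divisors. The property passes to limits by compactness, and it fails for $\mathcal X$. Thus $\mathcal X$ is not even a limit of such real rings.

### C. Partial transposition

Let $M=\sum_{k=1}^KA_k\otimes B_k$, where each of the two families of complex matrices is linearly independent. Apply Theorem 1 to $x_{abcw}=\sum_k(A_k)_{ab}(B_k)_{wc}$. We find that
$$\operatorname{rank}\sum_kA_k\otimes B_k^T=K\operatorname{rank}M$$
if and only if, up to zero padding and invertible Kronecker factors on the left and right,
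$$M=\sum_{u=1}^{r_1}\sum_{v=1}^{r_3}(E_{uv}\otimes I_{r_2})\otimes(E_{uv}\otimes I_{r_4}).$$
Here $E_{uv}$ are the $r_1\times r_3$ matrix units and $I_r$ is the identity matrix. This answers the question studied in [10] for all sizes and all $K$.

Theorem 1 also imposes an arithmetic restriction. A complex 4-order tensor with $\rho(\{i\})=\rho(\{i,i+1\})=R$ for all $i$ and $\rho(\{1,3\})=R^2$ exists if and only if $R$ is a perfect square. Indeed, $r_1r_2=r_2r_3=r_1r_3=R$ forces $R=r_2^2$.

## VI. CONCLUSION

Two balanced unfoldings and the unfolding along their symmetric difference can certify a tensor ring, and further unfolding ranks then give its TR-rank. The same principle characterizes injective networks on every triangle-free graph. The certificate says nothing about rings that lack four injective arcs. The constants in Theorem 3 come from compactness, and explicit bounds for them remain open.

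## APPENDIX A
## PROOF OF THEOREM 1

For a ring with injective cores, (2) and (P2) give the ranks $\kappa r_1r_3$, $\kappa r_2r_4$ and $\kappa^2r_1r_2r_3r_4$, so equality holds.

For the converse we use an argument of Flanders [16], a version of which also begins the proof in [8].

**Lemma 1.** *If $M$ has maximal rank in a linear space of linear maps, then $M'(\ker M)\subseteq\operatorname{im}M$ for every $M'$ in the space.*

*Proof.* Let $Mx_1,\dots,Mx_k$ be a basis of $\operatorname{im}M$. Suppose $Mx=0$ and $M'x\notin\operatorname{im}M$. For small $t\ne0$, the vectors $(M+tM')x_i$ and $M'x$ are independent and lie in the image of $M+tM'$. This contradicts maximality. ∎

View the tensor as a quadrilinear form $T(a,b,c,w)$ on $A\times B\times C\times D$. Let $p,q,s$ be its ranks across $AB|CD$, $BC|DA$ and $AC|BD$. We prove by induction on $p+q$ that $s\le pq$, and that equality with $T\neq0$ implies
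$$T(a,b,c,w)=\tau\big(G_1(a)G_2(b)G_3(c)G_4(w)\big) \tag{6}$$
for surjective $\mathbb F$-linear maps $G_i$ onto $\mathbb K^{r_i\times r_{i+1}}$.

The case $T=0$ is trivial. Otherwise, divide each space by the vectors on which $T$ vanishes identically. This changes neither the ranks nor the conclusion, so we assume that there are no such nonzero vectors.

**Step 1: a recursion.** Choose $b_0$ that maximizes both the rank $k$ of $a\mapsto T(a,b_0,\cdot,\cdot)$ and the rank $l$ of $c\mapsto T(\cdot,b_0,c,\cdot)$. A generic vector does so. Then $1\le k\le p$ and $1\le l\le q$. Let $A_0$ and $C_0$ be the kernels of these maps. Let $T_1$ be the restriction of $T$ to $a\in A_0$, and $T_2$ its restriction to $c\in C_0$.

By Lemma 1, every $T(a,b,\cdot,\cdot)$ with $a\in A_0$ lies in the $k$-dimensional space $\{T(a',b_0,\cdot,\cdot):a'\in A\}$. Hence $p(T_1)\le k$.

The forms $T(\cdot,b,c,\cdot)$ span a space of dimension $q$. Restriction to $A_0\times D$ kills its $l$-dimensional subspace $\{T(\cdot,b_0,c,\cdot):c\in C\}$. Hence $q(T_1)\le q-l$. Symmetrically, $p(T_2)\le p-k$ and $q(T_2)\le l$.

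The subspace $A_0\otimes C+A\otimes C_0$ has codimension $kl$ in $A\otimes C$. By induction,
$$s\le s(T_1)+s(T_2)+kl\le k(q-l)+(p-k)l+kl=pq-(p-k)(q-l). \tag{7}$$
This proves $s\le pq$.

Assume from now on that $s=pq$. Then $s(T_1)=k(q-l)$, and at least one of $p-k$ and $q-l$ is zero. The same argument applies with any of the four variables in place of $b$. Rotations and reflections of the cycle preserve $s$ and $\{p,q\}$, and by (P1) they preserve the conclusion (6). So only the following two cases need to be considered.

**Step 2: for some variable, exactly one difference is zero.** We may assume that the variable is $b$, that $k=p$ and that $l<q$. Then $s(T_1)=p(q-l)>0$. The inequality for $T_1$ forces $p(T_1)=p$ and $q(T_1)=q-l$.

By induction $T_1$ has the form (6). Keep its $\mathbb K$, $G_3$ and $G_4$. By (2), $p=\kappa r_1r_3$.

The span of the forms $T(a,b,\cdot,\cdot)$ contains the corresponding span for $T_1$, and both have dimension $p$. They therefore coincide, and
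$$T(a,b,c,w)=\tau\big(\mu(a,b)G_3(c)G_4(w)\big)$$
for some $\mu(a,b)\in\mathbb K^{r_1\times r_3}$. By (P2) and (P3), $\mu(a,b)$ is unique, so $\mu$ is $\mathbb F$-bilinear.

Take bases $a_i$ of $A$ and $b_j$ of $B$. Let $r_2$ now denote the rank of the block matrix $[\mu(a_i,b_j)]$ over the division ring $\mathbb K$. A rank factorization, extended $\mathbb F$-linearly, gives $\mu(a,b)=G_1(a)G_2(b)$. The block column of the $G_1(a_i)$ is left invertible, and the block row of the $G_2(b_j)$ is right invertible.

By (P3), the products $G_2(b)G_3(c)$ span $\mathbb K^{r_2\times r_4}$ and the products $G_4(w)G_1(a)$ span $\mathbb K^{r_4\times r_2}$. Thus $q=\kappa r_2r_4$, and
$$\kappa^2r_1r_2r_3r_4=s\le\dim_{\mathbb F}G_1(A)\cdot\dim_{\mathbb F}G_3(C).$$
So $G_1$ is surjective. The same bound with $G_2$ and $G_4$ shows that $G_2$ is surjective. This proves (6).

**Step 3: for every variable, both differences are zero.** Since $k=p$, every $T(a,b,\cdot,\cdot)$ equals some $T(a',b_0,\cdot,\cdot)$. Hence $T$ vanishes identically on $C_0$, and $C_0=0$. Likewise $A_0=0$, so $\dim A=p$ and $\dim C=q$.

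The same argument for the variable $w$ gives $\dim A=q$. Applying it also to $a$ and $c$, with maximizing vectors $a_0$ and $c_0$, shows that all four spaces have dimension $m=p=q$ and that all the maximal slice maps are injective.

We now construct an algebra, adapting the classical treatment of generalized associativity in [17]. Put $\Lambda=D^*$ and $t(a,b,c)=T(a,b,c,\cdot)\in\Lambda$. The maps $t(a,b,\cdot)$ span an $m$-dimensional space, and so do the maps $t(\cdot,b,c)$. Injectivity of the slice maps therefore gives:

(i) every $t(a,b,\cdot)$ equals some $t(a',b_0,\cdot)$ and some $t(a_0,b',\cdot)$;

(ii) every $t(\cdot,b,c)$ equals some $t(\cdot,b',c_0)$ and some $t(\cdot,b_0,c')$.

Using (ii), then (i), then (ii), every value of $t$ can be written as
$$t(a,b,c)=t(a,b',c_0)=t(a',b_0,c_0)=t(a_0,b'',c_0)=t(a_0,b_0,c').$$
These values span $\Lambda$. Hence $t(\cdot,b_0,c_0)$, $t(a_0,\cdot,c_0)$ and $t(a_0,b_0,\cdot)$ are isomorphisms onto $\Lambda$. Use them to identify $A$, $B$ and $C$ with $\Lambda$. Then $a_0,b_0,c_0$ become a single element $1$, and
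$$t(x,1,1)=t(1,x,1)=t(1,1,x)=x.$$

Define $xy=t(x,y,1)$, a bilinear product with unit $1$. Evaluating (i) and (ii) at $1$ identifies the vectors in them and yields
$$t(x,y,z)=t(xy,1,z),\qquad t(x,y,z)=x\,t(1,y,z).$$
The second identity with $y=1$ gives $t(x,1,z)=xz$. The first then gives $t(x,y,z)=(xy)z$, and in particular $t(1,y,z)=yz$. The second now reads $(xy)z=x(yz)$. So $\Lambda$ is an associative algebra.

The condition $s=m^2$ says that the maps $y\mapsto xyz$ span $\operatorname{End}_{\mathbb F}\Lambda$. A two-sided ideal is thus invariant under all endomorphisms, so it is $0$ or $\Lambda$. Multiplication by a central element commutes with all endomorphisms, so the center is $\mathbb F$.

By the theorems of Wedderburn and Frobenius, a finite-dimensional simple algebra with center $\mathbb F$ is $\mathbb K^{r\times r}$ for an admissible $\mathbb K$. Identifying $D=\Lambda^*$ with $\Lambda$ through $\tau$ gives $T=\tau(xyzw)$, which is (6). ∎

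## APPENDIX B
## PROOF OF THEOREM 2

(a) Merge each arc $I_t$ into one mode. If the four arcs are injective, Theorem 1 gives (3). Conversely, (3) and Theorem 1 give four injective block cores, which we must split into single modes.

Consider the block core on $[a,b)=I_t$. For $a\le i\le b$, let $M_i$ be its unfolding over $\mathbb K$ at bond $i$. The rows of $M_i$ are indexed by the left bond index and the modes in $[a,i)$. Its columns are indexed by the modes in $[i,b)$ and the right bond index. By injectivity, $M_a$ is right invertible and $M_b$ is left invertible.

We use the tensor train construction [1]. Start with $N_a=M_a$. For $a\le i<b-1$, move the index $j_i$ of $N_i$ from the columns to the rows and take a rank factorization. Its left factor is the block column of the slices $G^{(i)}_j$, and its right factor is $N_{i+1}$. Take the blocks of $N_{b-1}$ as the last core, and let $N_b$ be the identity.

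This gives $M_i=L_iN_i$ for $a\le i\le b$, where $L_i$ is the block column of products over $[a,i)$ and $N_i$ is the block row of products over $[i,b)$. Each $N_i$ is right invertible. Each $L_i$ with $i<b$ is a product of left invertible matrices, and $L_b=M_b$. So each $L_i$ is left invertible, and $\operatorname{rank}M_i=r_i$.

Let $i$ and $j$ be as in (4). A product over $[i,j)$ consists of a block of $N_i$, a product over the injective arc $I_{t+1}$, and a block of $L_j$. By (P3), $[i,j)$ is injective. The same holds for $[j,i)$, and (2) gives (4).

(b) For sets $S,S'$, merge the modes into the groups $S\setminus S'$, $S\cap S'$, $S'\setminus S$ and the rest, treating an empty group as a mode of size one. Then (1) reads $\rho(S\triangle S')\le\rho(S)\rho(S')$. The set of odd modes is $H_1\triangle\cdots\triangle H_h$. Hence
$$\rho(\text{odd})\le\rho(H_1\triangle H_2)\prod_{i=3}^h\rho(H_i)\le\prod_{i=1}^h\rho(H_i).$$

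If equality holds, then (3) holds for the bonds $1,2,h+1,h+2$. Part (a) gives a decomposition with $\rho(\text{odd})=\kappa^h\prod_{i=1}^dr_i$. The odd–even unfolding factors through the tensor product of the slice spans of the odd cores, and also through that of the even cores. This rank therefore forces every slice span to be full.

Conversely, if all cores are injective, (P2) and (2) show that both sides equal $\kappa^h\prod_ir_i$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Suppose the theorem fails. Then there is a sequence of counterexamples for $\delta_0=1/\nu$ and $C=\nu$, with $\nu\to\infty$. A subsequence converges to a tensor $\mathcal X_0$ with $\rho(H_i)=R_i$ and $\rho(I_1\cup I_3)\ge R_{b_1}R_{b_2}$. By (1), $\mathcal X_0$ satisfies (3). Let $[r_1,\dots,r_d]$ be its TR-rank from Theorem 2(a).

It suffices to show that every $\mathcal X$ near $\mathcal X_0$ is within $O(\delta(\mathcal X))$ of a ring with this TR-rank. Constants below may depend on $\mathcal X_0$.

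**Step 1: tangent spaces.** Let $V_t$ be the space of the merged arc $I_t$ and put $s_t=r_{b_t}$. By injectivity, there are subspaces $W_t\cong\mathbb C^{s_t}\otimes\mathbb C^{s_{t+1}}$ of $V_t$ in which $\mathcal X_0=\omega_1\otimes\omega_2\otimes\omega_3\otimes\omega_4$. Here $\omega_t$ joins the copies of $\mathbb C^{s_t}$ in $W_{t-1}$ and $W_t$.

Fix projections $V_t\to W_t$. Let $\Pi_t$ apply these projections in modes $t-1$ and $t$, and then project the two copies of $\mathbb C^{s_t}$ onto $\mathbb C\omega_t$. The four idempotents $\Pi_t$ commute. On $V_{t-1}\otimes V_t$, the image of $\Pi_t$ is the column space of the corresponding unfolding of $\mathcal X_0$.

The tangent spaces at $\mathcal X_0$ of the manifolds $\rho(H_{b_1})=R_{b_1}$ and $\rho(H_{b_2})=R_{b_2}$ are therefore
$$\ker(1-\Pi_2)(1-\Pi_4)\quad\text{and}\quad\ker(1-\Pi_1)(1-\Pi_3).$$
Decompose a vector of their intersection into joint eigenvectors. Each component is fixed by one of $\Pi_2,\Pi_4$ and by one of $\Pi_1,\Pi_3$, hence by some $\Pi_t\Pi_{t+1}$.

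The image of $\Pi_3\Pi_4$ is
$$V_1\otimes\mathbb C^{s_2}\otimes\omega_3\otimes\omega_4\otimes\mathbb C^{s_1}=\operatorname{End}(V_1)\cdot\mathcal X_0,$$
and the other three cases are rotations of this one. So the two tangent spaces intersect inside $\Theta=\sum_t\operatorname{End}(V_t)\cdot\mathcal X_0$.

Let $\Theta'$ be a complement of $\Theta$. The distance from $\mathcal X_0+\mathcal Z$ to either manifold is the distance from $\mathcal Z$ to its tangent space, up to $O(\|\mathcal Z\|_F^2)$. Hence there is $c>0$ such that
$$\delta'(\mathcal X_0+\mathcal Z)\ge c\|\mathcal Z\|_F\quad\text{for small }\mathcal Z\in\Theta',$$
where $\delta'$ is the sum of the two terms of $\delta$ belonging to $b_1$ and $b_2$.

**Step 2: a nearby ring of four blocks.** For $g\in\prod_tGL(V_t)$ and $\mathcal Z\in\Theta'$, the map $(g,\mathcal Z)\mapsto g\cdot(\mathcal X_0+\mathcal Z)$ has surjective differential at $(1,0)$. So every $\mathcal X$ near $\mathcal X_0$ has this form with $(g,\mathcal Z)$ near $(1,0)$.

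Such a $g$ preserves the two ranks in $\delta'$ and changes norms by a factor of at most 2. Thus $\mathcal X'=g\cdot\mathcal X_0$ satisfies $\|\mathcal X-\mathcal X'\|_F\le4\delta(\mathcal X)/c$. Since $\delta$ is Lipschitz, $\delta(\mathcal X')=O(\delta(\mathcal X))$. The block cores of $\mathcal X'$ are close to those of $\mathcal X_0$.

**Step 3: splitting the blocks.** Let $i$ be a bond interior to $I_t$. Let $M_i'$ and $M_{i+h}'$ be the unfoldings of the block cores of $\mathcal X'$, as in Appendix B. The block cores on $I_{t+1}$ and $I_{t+3}$ have left inverses of bounded norm. Applying them to the rows and columns of $X'_{H_i}$ produces $M_i'^T\otimes M'_{i+h}$, up to ordering. Consequently
$$\sigma_{r_i+1}(M_i')\,\sigma_{r_{i+h}}(M'_{i+h})\le\sigma_{R_i+1}(M_i'^T\otimes M'_{i+h})=O(\delta(\mathcal X)).$$
The second factor on the left is bounded below, because $\operatorname{rank}M_{i+h}=r_{i+h}$. So $\varepsilon_{r_i}(M_i')=O(\delta(\mathcal X))$.

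By [1, Theorem 2.2], a tensor whose consecutive unfoldings are within $\epsilon_i$ of rank $r_i$ is within $(\sum_i\epsilon_i^2)^{1/2}$ of a tensor train with ranks $r_i$. Apply this to each block core, with its bond indices absorbed into its end modes. Contracting the four trains gives the required ring. ∎

## APPENDIX D
## PROOF OF THEOREM 4

**Graphs without triangles.** For each edge $vw$, partition the vertices into $A=\{v\}$, $B=\{w\}$, the set $D$ of the other neighbors of $v$, and the remaining set $C$. No edge joins $A$ to $C$. No edge joins $B$ to $D$, since there is no triangle. We assume (5) only for singletons and for the sets $A\cup B$, $B\cup C$, $A\cup C$ of these partitions.

Fix an edge $vw$. By (5), $\rho(A\cup C)=\rho(A\cup B)\rho(B\cup C)$. Theorem 1 makes $\mathcal X$ a ring with injective cores on $A,B,C,D$. By (2), its bond between $A$ and $B$ has size
$$\sqrt{\rho(\{v\})\rho(\{w\})/\rho(\{v,w\})}=r_{vw}.$$
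Since $A$ and $B$ are single vertices, $\mathcal X$ is the image of $\omega_{vw}\otimes\mathcal X'$ under injective maps at $v$ and $w$, for some tensor $\mathcal X'$ on $V$.

Unfolding ranks are multiplicative, so $\mathcal X'$ satisfies (5) for $G-vw$ on the same list of sets. The chosen partitions still have no $A$–$C$ or $B$–$D$ edges in $G-vw$. We may therefore remove the edges one at a time. The final remainder has all mode ranks equal to one, so it is a product of nonzero vectors. Hence $\mathcal X$ is an injective network on $G$.

**Graphs with a triangle.** Let $uv,vw,wu$ be edges with weights $\alpha,\beta,\gamma$, and let $G'$ be $G$ without these edges. Take a generic $\mathcal Y\in\mathbb C^{\alpha\gamma}\otimes\mathbb C^{\alpha\beta}\otimes\mathbb C^{\beta\gamma}$ on $u,v,w$. Its three mode ranks are full, like those of the triangle's own tensor. Thus $\mathcal X=\mathcal Y\otimes\mathcal T_{G'}$ satisfies (5).

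The $\alpha\beta\times\beta\gamma$ matrices of rank at most $\beta$ form a cone of codimension
$$\beta^2(\alpha-1)(\gamma-1)\ge\alpha\gamma.$$
A generic subspace of dimension $\alpha\gamma$ meets this cone only at zero. So the slice $\mathcal Y(f)$ has rank greater than $\beta$ for every nonzero functional $f$ at $u$.

Let $m$ be the product of the weights at $v$ in $G'$. An injective network on $G$ has a nonzero contraction at $u$ whose mode-$v$ rank is $\beta m$, obtained by fixing the index of every edge at $u$.

Every nonzero contraction of $\mathcal X$ at $u$ has the form $\sum_\iota\mathcal Y(f_\iota)\otimes\mathbf e_\iota\otimes\mathcal T_{G'-u}$. Here $\iota$ indexes the far ends of the $G'$-edges at $u$, none of which is at $v$. Selecting an $\iota$ with $f_\iota\neq0$ shows that the mode-$v$ rank is at least $m\operatorname{rank}\mathcal Y(f_\iota)>\beta m$. Therefore $\mathcal X$ is not an injective network on $G$. ∎
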